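\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\X}{\mathbf{X}}

\title{The least number of channels for a signature representation of the moments of a stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lead-lag transformation turns a $d$-dimensional stream into a path with $2d$ channels, so that moments of the increments can be read from the signature. We determine how many channels are needed. A transformation acting step by step with $m$ channels can make every mixed moment of every order $p$ a linear functional of the degree $p$ signature if and only if $3m^2(m^2-1)\ge d^2(d+1)(13d+5)$. The least such $m$ is $(13/3)^{1/4}d+O(1)$, about $1.4428\,d$. With this many channels, a single piecewise linear transformation represents all iterated sums of the increments.
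\end{abstract}

\section{Introduction}
This paper studies how small a path can be if its signature is to carry the moments of a data stream. Ni \cite[Theorem 4.1]{Ni} proved that, for a one-dimensional stream with increments $x_n$, the moment $\sum_n x_n^p$ is a linear functional of the degree $p$ part of the lead-lag signature. The functional does not depend on the length of the stream. For streams of any dimension $d$, let $m^*(d)$ be the least positive integer $m$ with
\begin{equation}\label{threshold}
3m^2(m^2-1)\ \ge\ d^2(d+1)(13d+5).
\end{equation}
We establish three facts.
\begin{enumerate}
\item Ni's conclusion extends to every dimension, and from moments to all iterated sums of the increments, with no increase in degree.
\item The same conclusion holds for a piecewise linear transformation with only $m^*(d)$ channels. This is fewer than the $2d$ channels of lead-lag for every $d\ge3$, and one transformation serves all degrees at once.
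\item With fewer than $m^*(d)$ channels the conclusion fails already for the moments of order at most four. This is so for every transformation acting step by step, linear or not.
\end{enumerate}
Points 2 and 3 form our main result, Theorem \ref{main}. Point 1 is Theorem \ref{leadlag}, and it is the easy part.

The link between lead-lag areas and quadratic variation is used in \cite{GLKF,FHL}. Mixed moments of low order are treated in \cite[Section 5]{Ni}; see also \cite{CK}. The closest later work is by Diehl, Ebrahimi-Fard and Tapia \cite{DET}. They represent all iterated sums by the signature of an infinite-dimensional path, and ask whether the lead-lag path would suffice. Point 1 answers this question, and points 2 and 3 give the least possible dimension. The cost of doubling the channels has been reduced in practice by lagging only some coordinates \cite{GLKF} or by discarding some words \cite{Ny}. Here no statistic is given up.

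On the algebraic side, it is known that embeddings of graded free Lie algebras are governed by one dimension inequality in each degree. This is due to Perrin and Reutenauer \cite{PR}, following Sch\"utzenberger \cite{Sch}; see \cite{AGGSZ} for a Hopf algebra version. We show that in our problem all these inequalities follow from the one in degree four, that finitely many line segments per increment realize an embedding in all degrees, and that nonlinear transformations do no better.

\section{Notation and Preliminaries}
\subsection{Signatures}
Let $E=\R^m$, with basis $e_1,\dots,e_m$. We write $T(E)$ for the tensor algebra and $T((E))$ for the algebra of formal tensor series, with the product denoted by juxtaposition. A \emph{word} is a product $I=e_{i_1}\cdots e_{i_n}$, and $\pi^I(P)$ is the coefficient of $I$ in $P$. Let $\Lie=\bigoplus_{n\ge1}\Lie_n\subset T(E)$ be the Lie algebra generated by $E$.

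\begin{definition}[Signature]
For a continuous path $Y:[0,1]\to E$ of finite length, put
\[
S(Y)=1+\sum_{n\ge1}\int_{t_1<\dots<t_n}dY_{t_1}\otimes\dots\otimes dY_{t_n}.
\]
We write $S^n(Y)$ for the sum of the terms of degree at most $n$.
\end{definition}

We use three standard facts \cite{LCL,Reu}. The signature of a concatenation is $S(Y*Y')=S(Y)S(Y')$, which is Chen's identity. A segment with increment $v$ has signature $\exp v$. The degree $n$ part of $\log S(Y)$ lies in $\Lie_n$.

\subsection{Free Lie algebras}
By Witt's formula, with $\mu$ the M\"obius function,
\[
\ell_n(m):=\dim\Lie_n=\frac{M_n(m)}{n},\qquad M_n(z):=\sum_{j\mid n}\mu(n/j)z^j .
\]

\begin{definition}[Reduced family]
A family of homogeneous elements of $\Lie$ is \emph{reduced} if, for each $n$, its members of degree $n$ are linearly independent modulo the Lie subalgebra generated by its members of lower degree.
\end{definition}

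\begin{theorem}[Shirshov--Witt]\label{SW}
A reduced family freely generates a free Lie algebra. The associative products of its members, indexed by the finite sequences of members, are linearly independent in $T(E)$. If the family has $c_n$ members of degree $n$, then the degree $n$ part of that Lie algebra has dimension $\Lambda_n(c)$, where
\begin{equation}\label{witt}
\prod_{n\ge1}(1-t^n)^{\Lambda_n(c)}=1-\sum_{n\ge1}c_nt^n .
\end{equation}
\end{theorem}
The first assertion is the graded form of \cite[Theorem 2.5]{Reu}. The others follow from it by the Poincar\'e--Birkhoff--Witt theorem. Note that $\Lambda_n(c)-c_n$ depends only on $c_1,\dots,c_{n-1}$, and that
\begin{equation}\label{Lambda}
\begin{gathered}
\Lambda_1=c_1,\qquad \Lambda_2=\ell_2(c_1)+c_2,\qquad \Lambda_3=\ell_3(c_1)+c_1c_2+c_3,\\
\Lambda_4=\ell_4(c_1)+c_1^2c_2+\binom{c_2}{2}+c_1c_3+c_4 .
\end{gathered}
\end{equation}

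Throughout, $\alpha$ denotes a nonzero multi-index in $\mathbb{Z}_{\ge0}^d$, with $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=\prod_i(x^{(i)})^{\alpha_i}$. There are $s_n=\binom{n+d-1}{n}$ multi-indices with $|\alpha|=n$. Put $\lambda_n(d)=\Lambda_n(s)$. Then
\[
\lambda_1=d,\qquad\lambda_2=d^2,\qquad\lambda_3=d^2(d+1),\qquad\lambda_4=\frac{d^2(d+1)(13d+5)}{12}.
\]
Thus (\ref{threshold}) is the inequality $\ell_4(m)\ge\lambda_4(d)$. The next lemma is a form of the known embedding criterion \cite{PR,AGGSZ}.

\begin{lemma}\label{greedy}
Let $\mathfrak k\subset\Lie$ be a graded subalgebra with $\dim\mathfrak k_n\ge\lambda_n(d)$ for all $n\le N$. Then there is a reduced family $(P_\alpha)_{|\alpha|\le N}$ with $P_\alpha\in\mathfrak k_{|\alpha|}$.
\end{lemma}
\begin{proof}
Suppose the members of degree less than $n$ have been chosen. By Theorem \ref{SW}, the subalgebra they generate has dimension $\lambda_n-s_n$ in degree $n$. Its codimension in $\mathfrak k_n$ is therefore at least $s_n$, and we can choose the members of degree $n$.
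\end{proof}

\section{A discrete sampled path and the signature of its step transformations}
\subsection{Step transformations}
A \emph{stream} $\X$ is given by its increments $x_1,\dots,x_L\in\R^d$, where $L\ge1$ is arbitrary. For a sequence $w=(\alpha^1,\dots,\alpha^l)$ of nonzero multi-indices, the \emph{iterated sum} of weight $|w|=|\alpha^1|+\dots+|\alpha^l|$ is
\[
\Sigma_w(\X)=\sum_{n_1<\dots<n_l}x_{n_1}^{\alpha^1}\cdots x_{n_l}^{\alpha^l}.
\]
These are the quasisymmetric functions of \cite{NT} and the coordinates of the iterated-sums signature of \cite{DET}. For $l=1$ we obtain the \emph{moments} $\Sigma_\alpha(\X)=\sum_nx_n^\alpha$, of order $|\alpha|$.

\begin{definition}[Step transformation]
A \emph{step transformation} $\Gamma$ with $m$ channels assigns to each $x\in\R^d$, in any manner, a continuous path $\gamma_x$ of finite length in $E=\R^m$. It acts on streams by
\[
\Gamma\X=\gamma_{x_1}*\dots*\gamma_{x_L}.
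\]
It is \emph{continuous} if $\gamma_0$ is constant and each coordinate of $S(\gamma_x)$ is continuous in $x$. It is \emph{polygonal with $k$ segments} if there are matrices $A_1,\dots,A_k\in\R^{m\times d}$ such that $\gamma_x$ consists of segments with increments $A_1x,\dots,A_kx$, in this order.
\end{definition}

The lead-lag transformation $\mathcal L$ of \cite{Ni} is polygonal, with $m=2d$, $A_1x=(x,0)$ and $A_2x=(0,x)$.

\begin{definition}[Exactness]
We call $\Gamma$ \emph{exact up to degree $p$} if, for each $w$ with $|w|\le p$, there is a linear combination $K_w$ of the forms $\pi^I$ with $I$ of length $|w|$ such that
\[
K_w(S(\Gamma\X))=\Sigma_w(\X)\quad\text{for all streams $\X$ of all lengths.}
\]
We call $\Gamma$ \emph{exact} if this holds for every $p$.
\end{definition}

\subsection{The signature of a polygonal transformation}
Let $\mathcal P$ be the set of maps $g:\R^d\to T((E))$ of the form
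\[
g(x)=\exp(A_1x)\cdots\exp(A_kx),\qquad k\ge1.
\]
These are the maps $x\mapsto S(\gamma_x)$ of polygonal transformations. They form a group under pointwise multiplication, and this group is stable under the substitutions $x\mapsto tx$. The degree $n$ part of $g(x)$ is a homogeneous polynomial of degree $n$ in $x$. Hence
\[
\log g(x)=\sum_\alpha x^\alpha H_\alpha(g),\qquad H_\alpha(g)\in\Lie_{|\alpha|}.
\]
Put $H_w=H_{\alpha^1}\cdots H_{\alpha^l}$. We call $g$ \emph{$p$-free} if the $H_w(g)$ with $|w|\le p$ are linearly independent.

\begin{lemma}\label{criterion}
If $g$ is $p$-free, its transformation is exact up to degree $p$. If some $g$ with $k_0$ factors is $p$-free, then for each $k\ge k_0$ so is the map defined by Lebesgue almost every $(A_1,\dots,A_k)$.
\end{lemma}
\begin{proof}
Write $g(x)=1+\sum_\alpha x^\alpha G_\alpha$ and $G_w=G_{\alpha^1}\cdots G_{\alpha^l}$. Chen's identity gives
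\[
S(\Gamma\X)=g(x_1)\cdots g(x_L)=1+\sum_w\Sigma_w(\X)\,G_w .
\]
Expanding the exponential shows that $G_w-H_w$ is a combination of the $H_{w'}$ with $|w'|=|w|$ and with $w'$ having more entries than $w$. So for $n\le p$ the tensors $G_w\in E^{\otimes n}$, $|w|=n$, are linearly independent. Take for $K_w$ a dual family of linear forms.

The Gram determinant of $(H_w)_{|w|\le p}$ is a polynomial in the entries of $A_1,\dots,A_k$. Padding the given example with zero matrices shows that it is not the zero polynomial. Its zero set therefore has measure zero.
\end{proof}

The next lemma uses the commutator argument behind the Chow--Rashevskii theorem.

\begin{lemma}\label{realize}
For any $P_\alpha\in\Lie_{|\alpha|}$, $|\alpha|\le N$, there is $g\in\mathcal P$ with $H_\alpha(g)=P_\alpha$ for all $|\alpha|\le N$.
\end{lemma}
\begin{proof}
The iterated group commutator of $\exp(cx^{(i_1)}e_{j_1}),\exp(x^{(i_2)}e_{j_2}),\dots,\exp(x^{(i_n)}e_{j_n})$ belongs to $\mathcal P$. Its logarithm is
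\[
c\,x^{(i_1)}\cdots x^{(i_n)}\,[e_{j_1},[e_{j_2},\dots,e_{j_n}]\cdots]+\text{terms of degree}>n .
\]
Multiplying $g$ by it adds the displayed term to the degree $n$ part of $\log g$ and leaves the lower degrees unchanged. These brackets span $\Lie_n$, so we can adjust the degrees $1,\dots,N$ in turn.
\end{proof}

\section{Lead-Lag Case}
We first give a test for exactness, based on the idea of Lazard elimination \cite{Reu}. Fix a splitting $E=Z\oplus U$. Let $\phi:T((E))\to T((Z))$ be the algebra homomorphism induced by the projection onto $Z$ along $U$. Let $\theta$ be the projection onto $\prod_{n\ge0}Z^{\otimes n}\otimes U$ that kills all other tensor products of copies of $Z$ and $U$. If $Q$ has constant term $Q_0$, then
\begin{equation}\label{cocycle}
\theta(PQ)=\phi(P)\,\theta(Q)+Q_0\,\theta(P).
\end{equation}
In particular $\theta(PQ)=0$ when $\phi(P)=\phi(Q)=0$. It also follows that, if $\phi(g)=\phi(h)=1$ and $f\in T((Z))$ has constant term $1$, then
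\begin{equation}\label{rules}
\theta(gh)=\theta(g)+\theta(h),\qquad\theta(\log g)=\theta(g),\qquad\theta(fgf^{-1})=f\,\theta(g).
\end{equation}

\begin{lemma}\label{test}
Let $g\in\mathcal P$ satisfy $\phi(g)=1$. Suppose that each monomial $x^\alpha$ is a linear combination of coordinates of $\theta(g(x))$. Then $g$ is $p$-free for every $p$.
\end{lemma}
\begin{proof}
By (\ref{rules}) we have $\theta(g(x))=\sum_\alpha x^\alpha\theta(H_\alpha)$. The hypothesis provides linear forms dual to the $\theta(H_\alpha)$, so these tensors are linearly independent. Each $H_\alpha$ lies in $\ker\phi$, so $\theta$ kills all brackets of two or more of them. Hence $(H_\alpha)$ is reduced, and Theorem \ref{SW} applies.
\end{proof}

\begin{theorem}[Lead-lag]\label{leadlag}
For every $d$, the lead-lag transformation is $p$-free for all $p$, and hence exact. With $\zeta_i=e_i^*-e_{i+d}^*$, the moments are given by
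\begin{equation}\label{explicit}
\sum_{n=1}^Lx_n^{(i_1)}\cdots x_n^{(i_p)}=p!\,\big\langle\zeta_{i_1}\otimes\dots\otimes\zeta_{i_{p-1}}\otimes e^*_{i_p+d},\,S(\mathcal L\X)\big\rangle .
\end{equation}
\end{theorem}
\begin{proof}
Let $Z$ and $U$ be the images of the maps $z(x)=(x,0)$ and $u(x)=(x,x)$. Then $g=\exp(z)\exp(u-z)$, so $\phi(g)=1$. By (\ref{cocycle}),
\[
\theta(g)=\exp(z)\sum_{p\ge1}\frac{(-z)^{p-1}u}{p!}=\sum_{p\ge1}\frac{z^{p-1}u}{p!}.
\]
The forms $\zeta_i$ and $e^*_{i+d}$ are the coordinates on $Z$ and $U$ for this splitting. The form in (\ref{explicit}) therefore factors through $\theta$, and its value on $\theta(g(x))$ is $x^{(i_1)}\cdots x^{(i_p)}/p!$. So Lemma \ref{test} applies, and the additivity in (\ref{rules}) gives (\ref{explicit}).
\end{proof}

\begin{remark}
Since $\phi(S(\mathcal L\X))=1$, the last factor in (\ref{explicit}) may be replaced by $e^*_{i_p}$. For $d=1$, the two choices give functionals of the two kinds required in \cite[Theorem 4.1]{Ni}.
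\end{remark}

\section{Minimal Channel Case}
We begin with the arithmetic fact that singles out degree four. It is proved in the Appendix.

\begin{lemma}\label{count}
Let $d,m\ge1$ be integers.
\begin{enumerate}
\item For $q\in\{2,3,4\}$, if $\ell_q(m)\ge\lambda_q(d)$, then $\ell_{q-1}(m)\ge\lambda_{q-1}(d)$.
\item If $d\ge3$ and $\ell_4(m)\ge\lambda_4(d)$, then $m\ge d+2$, and $\ell_n(m)\ge\lambda_n(d)+\ell_n(2)$ for all $n\ge5$.
\end{enumerate}
\end{lemma}

Lemmas \ref{greedy} and \ref{realize} can handle any finite number of degrees, but the number of segments they use grows with the degree. To avoid this we construct one polygon that is invisible in low degrees and separates all monomials of high degree.

Assume $m\ge d+2$. Put
\[
a=e_{m-1},\quad b=e_m,\quad Z=\operatorname{span}(a,b),\quad U=\operatorname{span}(e_1,\dots,e_{m-2}),\quad N=d(d+4).
\]
If $|\alpha|>N$, then $\alpha_i\ge d+5$ for some $i$. Fix such an $i$, write $x^\alpha=(x^{(i)})^{d+5}x^\beta$, and define the word
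\[
I_\alpha=a^4\,b\,a^{\beta_1}\,b\,a^{\beta_2}\cdots b\,a^{\beta_d}\,e_i ,
\]
which has length $|\alpha|$.

\begin{lemma}\label{tail}
There is $\tau\in\mathcal P$ such that $\phi(\tau)=1$, $H_\alpha(\tau)=0$ for $|\alpha|\le N$, and
\[
\pi^{I_\alpha}(\log\tau(x))=C_\alpha x^\alpha\quad\text{with }C_\alpha\ne0\qquad\text{for }|\alpha|>N.
\]
\end{lemma}
\begin{proof}
Consider the maps $\theta(g)$ with $g\in\mathcal P$ and $\phi(g)=1$. By (\ref{rules}) they form an additive group, which is stable under left multiplication by $\exp(x^{(j)}a)$ and by $\exp(x^{(j)}b)$. It contains $x^{(i)}e_i=\theta(\exp(x^{(i)}e_i))$ for $i\le d$. So there is $\tau_1\in\mathcal P$ with $\phi(\tau_1)=1$ and
\[
\theta(\tau_1(x))=\sum_{i=1}^d\exp(x^{(i)}a)\Big(\prod_{j=1}^d\big(\exp(x^{(i)}b)-1\big)\exp(x^{(j)}a)\Big)x^{(i)}e_i ,
\]
where the product is taken in increasing order of $j$. The word $I_\alpha$ contains exactly $d$ letters $b$, so each factor $\exp(x^{(i)}b)-1$ must supply exactly one of them. Therefore
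\[
\pi^{I_\alpha}(\log\tau_1(x))=\frac{x^\alpha}{4!\,\beta_1!\cdots\beta_d!}.
\]

We now remove the low degrees as in Richardson extrapolation. Define
\[
\tau_{n+1}(x)=\tau_n(2x)\,\tau_n(x)^{-2^n},\qquad n=1,\dots,N .
\]
Suppose that $\tau_n-1$ has no term of degree less than $n$, and let $Q$ be its degree $n$ part. Then $\tau_{n+1}-1$ has no term of degree less than $n$, and its degree $n$ part is $2^nQ-2^nQ=0$. Thus $\tau=\tau_{N+1}$ equals $1$ up to degree $N$. By (\ref{rules}), the degree $j$ part of $\theta(\tau)$ is that of $\theta(\tau_1)$ multiplied by $\prod_{n=1}^N(2^j-2^n)$. This factor is nonzero for $j>N$.
\end{proof}

\begin{lemma}\label{upper}
If (\ref{threshold}) holds, there is $k_0$ such that, for every $p$, some $g\in\mathcal P$ with $k_0$ factors is $p$-free.
\end{lemma}
\begin{proof}
For $d\le2$, inequality (\ref{threshold}) forces $m\ge2d$. We then use Theorem \ref{leadlag} and leave the extra channels constant. Now let $d\ge3$. By Lemma \ref{count} we have $m\ge d+2$, so Lemma \ref{tail} provides $\tau$.

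Let $\mathcal J$ consist of $a,a^2,a^3$ and all words in the letters $a,b$ that begin with $a^4$. Put
\[
\mathfrak k=\{P\in\Lie:\ \pi^J(P)=0\text{ for all }J\in\mathcal J\}.
\]
Let $I$ be a word of $\mathcal J$ or one of the words $I_\alpha$. Every nonempty proper prefix of $I$ lies in $\mathcal J$, so $\pi^I(PQ)=0$ for all $P,Q\in\mathfrak k$. Hence $\mathfrak k$ is a graded subalgebra, and each $\pi^{I_\alpha}$ vanishes on $[\mathfrak k,\mathfrak k]$.

We have $\dim\mathfrak k_1=m-1$. For $n=2,3,4$ we have $\mathfrak k_n=\Lie_n$, because $a^n$ has coefficient zero in every commutator. In all degrees $\mathfrak k_n$ contains $\Lie_n\cap\ker\phi$, which has dimension $\ell_n(m)-\ell_n(2)$. By Lemma \ref{count}, $\dim\mathfrak k_n\ge\lambda_n(d)$ for all $n$. Lemma \ref{greedy} now gives a reduced family $(P_\alpha)_{|\alpha|\le N}$ in $\mathfrak k$.

Extend this family by setting $P_\alpha=H_\alpha(\tau)$ for $|\alpha|>N$. These elements lie in $\ker\phi$, hence in $\mathfrak k$. Let $n>N$. The degree $n$ part of the subalgebra generated by the members of lower degree lies in $[\mathfrak k,\mathfrak k]$, so it is killed by every $\pi^{I_\alpha}$. On the other hand, by Lemma \ref{tail} the matrix $(\pi^{I_\alpha}(P_{\alpha'}))_{|\alpha|=|\alpha'|=n}$ is diagonal and invertible. So the whole family $(P_\alpha)$ is reduced, and its products are linearly independent by Theorem \ref{SW}.

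By Lemma \ref{realize}, choose $h\in\mathcal P$ with $H_\alpha(h)=P_\alpha$ for $|\alpha|\le N$. For $t>0$ put
\[
g_t(x)=h(x)\,\tau(tx).
\]
The number $k_0$ of factors of $g_t$ does not depend on $t$. For $|\alpha|\le N$ we have $H_\alpha(g_t)=P_\alpha$. For $|\alpha|>N$, the tensor $t^{-|\alpha|}H_\alpha(g_t)$ is the coefficient of $x^\alpha$ in $\log(h(x/t)\tau(x))$, so it tends to $P_\alpha$ as $t\to\infty$. Linear independence of finitely many products is an open condition, and it is unaffected by multiplying the factors by nonzero scalars. Hence, for each $p$, the map $g_t$ is $p$-free when $t$ is large enough.
\end{proof}

We turn to the converse. A general step transformation has no expansion in $x$, and it may store a moment in a degree lower than its order. The next proof shows that this saves nothing.

\begin{lemma}\label{lower}
Let $1\le q\le4$ and let $\Gamma$ be a step transformation with $m$ channels. Suppose there are functions $K_\alpha$ such that
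\begin{equation}\label{readout}
\Sigma_\alpha(\X)=K_\alpha\big(S^{|\alpha|}(\Gamma\X)\big)\quad\text{for all streams $\X$ and all }|\alpha|\le q .
\end{equation}
If the $K_\alpha$ are polynomials, or if $\Gamma$ is continuous, then $\ell_q(m)\ge\lambda_q(d)$.
\end{lemma}
\begin{proof}
Let $\mathfrak g$ be the quotient of $\Lie$ by the terms of degree greater than $q$. Let $F_n\subset\mathfrak g$ consist of the elements with no term of degree less than $n$. Let $B$ be the abelian Lie algebra of real vectors $v=(v_\alpha)_{|\alpha|\le q}$. The exponential map identifies $\mathfrak g\oplus B$ with the nilpotent group $\exp(\mathfrak g)\times B$, whose group law is polynomial. By Chen's identity, the pairs
\[
\big(S^q(\Gamma\X),\,(\Sigma_\alpha(\X))_{|\alpha|\le q}\big)
\]
form a subsemigroup $D$ of this group.

\emph{Step 1.} We find a Lie subalgebra $\tilde{\mathfrak h}\subset\mathfrak g\oplus B$ such that $D\subset\exp\tilde{\mathfrak h}$ and
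\begin{equation}\label{star}
(P,v)\in\tilde{\mathfrak h},\quad P\in F_{|\alpha|+1}\quad\Longrightarrow\quad v_\alpha=0 .
\end{equation}

Suppose first that the $K_\alpha$ are polynomials. The real Zariski closure $\overline D$ is a semigroup. If $y\in\overline D$, a polynomial vanishing on $\overline D$ vanishes at $\exp(t\log y)$ for $t=1,2,\dots$, and hence for all real $t$. So $\overline D$ is a closed subgroup and equals the exponential of its Lie algebra $\tilde{\mathfrak h}$. The identities (\ref{readout}) extend to $\overline D$. At the identity element they give $K_\alpha(1)=0$, and (\ref{star}) follows.

Suppose instead that $\Gamma$ is continuous. Then the group generated by $D$ is arcwise connected. An arcwise connected subgroup of a Lie group is a connected Lie subgroup \cite{Yam}, and by nilpotency ours has the form $\exp\tilde{\mathfrak h}$. A nilpotent group contains no free semigroup on two generators. Hence for $y,y'\in D$, two distinct words in $y,y'$ have the same value. Cancelling their common prefix, and using that $D$ contains the identity, gives $yD\cap y'D\ne\emptyset$. Therefore $D^{-1}D\subset DD^{-1}$, and so $\exp\tilde{\mathfrak h}=DD^{-1}$. If $\exp(P,v)=y(y')^{-1}$ with $y,y'\in D$ and $P\in F_{|\alpha|+1}$, then the two corresponding streams have the same $S^{|\alpha|}$. By (\ref{readout}) they have the same moment $\Sigma_\alpha$, so $v_\alpha=0$.

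\emph{Step 2.} By (\ref{star}), $\tilde{\mathfrak h}$ is the graph of a Lie algebra homomorphism $\chi=(\chi_\alpha):\mathfrak h\to B$, where $\mathfrak h$ is a subalgebra of $\mathfrak g$. The image of $\chi$ contains $(x^\alpha)_{|\alpha|\le q}$ for every $x$, so the forms $\chi_\alpha$ are linearly independent. Those with $|\alpha|\le n$ vanish on
\[
R_n=[\mathfrak h,\mathfrak h]+(\mathfrak h\cap F_{n+1}).
\]

For $n\le q$, let $\mathfrak a_n\subset\Lie_n$ be the space of degree $n$ parts of elements of $\mathfrak h\cap F_n$. It contains $\sum_{i+j=n}[\mathfrak a_i,\mathfrak a_j]$. Choose $c_n$ elements of $\mathfrak h\cap F_n$ whose degree $n$ parts form a basis of $\mathfrak a_n$ modulo this sum. They span $\mathfrak h\cap F_n$ modulo $R_n$. Consequently $\dim\mathfrak h/R_n\le c_1+\dots+c_n$, and so
\begin{equation}\label{major}
\delta_n:=\sum_{j\le n}(c_j-s_j)\ge0,\qquad n=1,\dots,q .
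\end{equation}
By induction on $n$, the chosen homogeneous parts form a reduced family that generates $\mathfrak a_n$ in each degree $n\le q$. Theorem \ref{SW} gives
\[
\Lambda_q(c)=\dim\mathfrak a_q\le\ell_q(m).
\]

\emph{Step 3.} It remains to show that $\Lambda_q(c)\ge\Lambda_q(s)$. Let $y$ be a vector of nonnegative integers with $y_1\ge1$. By (\ref{Lambda}), increasing $y_n$ by one increases $\Lambda_q(y)$ by the following amount:
\[
\begin{array}{c|cccc}
&n=1&n=2&n=3&n=4\\\hline
q=1&1\\
q=2&y_1&1\\
q=3&y_1^2+y_1+y_2&y_1&1\\
q=4&\tfrac12y_1(y_1+1)(2y_1+1)+(2y_1+1)y_2+y_3&y_1^2+y_2&y_1&1
\end{array}
\]
Each row is positive and nonincreasing. So $\Lambda_q$ does not decrease when we add a unit in position $q$, or when we move a unit from position $n+1$ to position $n$. By (\ref{major}), we can pass from $s$ to $c$ by adding $\delta_q$ units in position $q$ and then moving $\delta_n$ units from position $n+1$ to position $n$, for $n=q-1,\dots,1$. All entries stay nonnegative and the first stays at least $d$. Hence $\Lambda_q(c)\ge\lambda_q(d)$.
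\end{proof}

\begin{theorem}[Least number of channels]\label{main}
For integers $d,m\ge1$ the following are equivalent.
\begin{enumerate}
\item $3m^2(m^2-1)\ge d^2(d+1)(13d+5)$.
\item There is $k_0$ such that, for every $k\ge k_0$, almost every polygonal transformation with $m$ channels and $k$ segments is exact. That is, for all $p$ at once, every moment of order $p$ and every iterated sum of weight $p$ is a linear functional of the degree $p$ part of the signature.
\item For some step transformation with $m$ channels, every moment of order $p\le4$ is a polynomial function of the signature truncated at degree $p$.
\item For some continuous step transformation with $m$ channels, every moment of order $p\le4$ is determined by the signature truncated at degree $p$.
\end{enumerate}
The least such $m$ is
\[
m^*(d)=\left\lceil\left(\frac12+\sqrt{\frac14+\frac{d^2(d+1)(13d+5)}{3}}\right)^{1/2}\right\rceil=\Big(\frac{13}{3}\Big)^{1/4}d+O(1).
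\]
\end{theorem}
\begin{proof}
Assume 1, and take $k\ge k_0$ with $k_0$ from Lemma \ref{upper}. By Lemma \ref{criterion}, for each $p$ the transformation is exact up to degree $p$ outside a null set of matrices. The union of these sets over $p$ is null, which proves 2. Statement 2 implies 3 and 4, since polygonal transformations are continuous. Each of 3 and 4 implies 1 by Lemma \ref{lower} with $q=4$. The formula for $m^*(d)$ comes from solving the quadratic inequality in $m^2$.
\end{proof}

The same lemmas settle the problem when only low orders are required.

\begin{theorem}[Orders below four]\label{low}
For $p=1,2,3$, a step transformation with $m$ channels that is exact up to degree $p$ exists if and only if, respectively,
\[
m\ge d,\qquad m(m-1)\ge2d^2,\qquad m^3-m\ge3d^2(d+1).
\]
These conditions remain necessary if only the moments of order at most $p$ are required.
\end{theorem}
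\begin{proof}
The conditions say that $\ell_p(m)\ge\lambda_p(d)$, and they are necessary by Lemma \ref{lower}. Conversely, Lemma \ref{count} gives $\ell_n(m)\ge\lambda_n(d)$ for all $n\le p$. Apply Lemma \ref{greedy} with $\mathfrak k=\Lie$ and $N=p$, followed by Lemma \ref{realize}, Theorem \ref{SW} and Lemma \ref{criterion}.
\end{proof}

\begin{remark}
A finite memory does not lower the threshold in statement 3 of Theorem \ref{main}. Suppose the path attached to step $n$ is a fixed function of $(x_{n-j},\dots,x_n)$, where $x_i=0$ for $i\le0$. Insert $j$ zero increments after each increment of the stream. The moments are unchanged, and the resulting map is a step transformation.
\end{remark}

\begin{remark}\label{segments}
The number $k_0$ in our proof is very large, and we do not determine the least number of segments. A necessary condition for exactness up to degree two is
\[
(k-1)(m-d)\ge d .
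\]
Indeed, $A_1+\dots+A_k$ must be injective; let $V$ be its image. If the inequality fails, there is $x\ne0$ with $A_jx\in V$ for all $j<k$, and then also for $j=k$. Chen's identity for streams of length two shows that a functional representing $\sum_n|x_n|^2$ vanishes on $V\otimes V$. It then vanishes on $S(\gamma_x)$, which is a contradiction. In particular lead-lag is optimal among transformations with two segments, so no channel can be saved by linearly projecting the lead-lag path.
\end{remark}

\section{Numerical Examples}
\subsection{Example 1: The thresholds}
The table evaluates the least $m$ in Theorems \ref{main} and \ref{low}.
\begin{center}
\begin{tabular}{l|rrrrrrrr}
dimension $d$&1&2&3&4&5&10&100&10000\\\hline
orders $\le2$&2&4&5&7&8&15&142&14143\\
orders $\le3$&2&4&5&7&8&15&145&14423\\
orders $\le4$, or all orders&2&4&5&7&8&15&145&14429\\
lead-lag&2&4&6&8&10&20&200&20000
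\end{tabular}
\end{center}
The iterated sums are counted by the series $(2-(1-t)^{-d})^{-1}$ \cite[Remark 2.3]{DET}. Comparing growth rates in high degree therefore gives only $m\ge(1-2^{-1/d})^{-1}$. This bound has slope $1/\log2=1.44269\ldots$, while the true slope is $(13/3)^{1/4}=1.44279\ldots$ For $d=10000$ the growth rate would allow $14428$ channels, and degree four rules this out.

\subsection{Example 2: An explicit transformation with 21 segments}
Part of the saving is available with few segments and with matrices whose entries are $0$ and $\pm1$.

\begin{example}
Split $x\in\R^d$ into three blocks $y_0,y_1,y_2$ of size at most $h=\lceil d/3\rceil$, with indices read modulo $3$. Let $U=\R^d=U_0\oplus U_1\oplus U_2$ accordingly, and let $Z=Z_a\oplus Z_b$ be two copies of $\R^h$. Write $a(y)$ and $b(y)$ for the copies in $Z_a$ and $Z_b$ of a block $y$, padded with zeros. Put
\[
f_i=\exp(a(y_i))\exp(b(y_{i+1}))\exp(a(y_{i+2})),\qquad g(x)=\prod_{i=0}^2f_i\exp(y_i)f_i^{-1}.
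\]
This transformation has $d+2\lceil d/3\rceil$ channels and $21$ segments, and it is exact.
\end{example}

To see this, note that $\phi(g)=1$ and that $\theta(g)=\sum_if_iy_i$ by (\ref{rules}). For $l\ge1$, the component of $\theta(g)$ in $Z_a^{\otimes j}\otimes Z_b^{\otimes l}\otimes Z_a^{\otimes n}\otimes U_i$ is
\[
\frac{y_i^{\otimes j}\otimes y_{i+1}^{\otimes l}\otimes y_{i+2}^{\otimes n}\otimes y_i}{j!\,l!\,n!}.
\]
These components give every monomial that involves at least two blocks. The component in $Z_a^{\otimes j}\otimes U_i$ is $(y_i+y_{i+2})^{\otimes j}\otimes y_i/j!$. Modulo the monomials already obtained, it gives those that involve block $i$ alone. Lemmas \ref{test} and \ref{criterion} now apply. For $d=3$ the example attains the minimum $m^*(3)=5$.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{count}, part 1]
If $m(m-1)\ge2d^2$, then $m\ge d$. This is the case $q=2$.

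If $m(m-1)<2d^2$, then $(m-\frac12)^2<2d^2+\frac14\le(\frac32d)^2$. So $m+1<\frac32(d+1)$ and $m^3-m<3d^2(d+1)$. This is the case $q=3$.

Finally, suppose that (\ref{threshold}) holds and $m^3-m<3d^2(d+1)$. Then $m>y:=(13d+5)/9\ge2$, and so
\[
m^3-m>y^3-y=3d^2(d+1)+\frac{10d^3+348d^2-78d-280}{729}\ge3d^2(d+1).
\]
This contradiction proves the case $q=4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}, part 2]
Let $d\ge3$ and $n\ge5$.

\emph{Step 1: a formula for $\lambda_n$.} Put $r_\nu=(1-2^{-1/d}e^{2\pi\mathrm{i}\nu/d})^{-1}$ for $0\le\nu<d$. Write $r=r_0$ and $\varepsilon_j=\sum_{\nu\ge1}r_\nu^j$. We have
\[
1-\sum_{j\ge1}s_jt^j=2-(1-t)^{-d}=(1-t)^{-d}\prod_{\nu=0}^{d-1}(1-r_\nu t).
\]
Taking logarithms in (\ref{witt}) gives $\sum_{i\mid j}i\lambda_i=r^j+\varepsilon_j-d$. Thus $\varepsilon_1=2d-r$, and M\"obius inversion gives
\[
n\lambda_n=M_n(r)+\sum_{j\mid n}\mu(n/j)\,\varepsilon_j .
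\]

\emph{Step 2: the roots.} We have $r=\frac12+\frac12\coth\frac{\log2}{2d}$, and $1/y<\coth y<1/y+y/3$ for $y>0$. Hence
\[
\frac d{\log2}+\frac12<r<\frac d{\log2}+\frac12+\frac{\log2}{12d}.
\]
It follows that $r>d+1\ge4$, that $r^3>3d^3$, that $0<\varepsilon_1<0.56d$, and that
\begin{equation}\label{rbound}
r^2<2.08137d^2+1.4427d+0.44 .
\end{equation}
For the other roots we use $|1-\rho e^{\mathrm{i}t}|^2\ge4\rho\sin^2(t/2)$ and $\sum_{\nu=1}^{d-1}\sin^{-2}(\pi\nu/d)=(d^2-1)/3$. These give
\[
\sum_{\nu\ge1}|r_\nu|^2\le\frac{2^{1/d}(d^2-1)}{12}\le\frac{1.15d^2}{12}\le2(0.22d)^2 .
\]
The middle inequality is checked directly for $d=3,4$, and it follows from $2^{1/5}<1.15$ for $d\ge5$. The largest term of the sum occurs twice, at $\nu=1$ and at $\nu=d-1$. So $|r_\nu|\le0.22d$ for $\nu\ge1$, and $|\varepsilon_j|\le2(0.22d)^j$ for $j\ge2$.

With $\sigma=\max(2,0.22d)$ we have $|\varepsilon_j|\le3\sigma^j$ for all $j\ge1$. Every proper divisor of $n$ is at most $n-3$, and $n\ell_n(2)\le2^n$. Therefore
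\begin{equation}\label{need}
n\big(\lambda_n+\ell_n(2)\big)\le M_n(r)+2(0.22d)^n+6\sigma^{n-3}+2^n .
\end{equation}

\emph{Step 3: the gap between $m$ and $r$.} By (\ref{threshold}) and a comparison of coefficients,
\[
\big(m^2-\tfrac12\big)^2\ge\tfrac{13}{3}d^4+6d^3+\tfrac53d^2+\tfrac14\ge(2.08166d^2+1.441d-0.1)^2 .
\]
Hence
\begin{equation}\label{mbound}
m^2\ge2.08166d^2+1.441d+0.4 .
\end{equation}
For $d\ge30$, subtracting (\ref{rbound}) gives
\begin{equation}\label{gap1}
m^2-r^2\ge0.00029d^2-0.0017d-0.04\ge0.00018d^2 .
\end{equation}
For $3\le d<30$, the right side of (\ref{mbound}) exceeds $2.0865d^2+1.284d+0.2$, which exceeds $((13d+4)/9)^2$. As $m$ is an integer, $9m\ge13d+5$. So $m^2\ge2.0864d^2+1.6d+0.3$, and
\begin{equation}\label{gap2}
m^2-r^2\ge0.005d^2+0.157d-0.14\ge0.005d^2+0.33 .
\end{equation}
In both cases $m>r>d+1$, so $m\ge d+2$.

\emph{Step 4: conclusion.} For $z\ge4$,
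\[
M_n'(z)\ge nz^{n-1}-n\sum_{j=1}^{n-3}z^{j-1}\ge\tfrac{47}{48}nz^{n-1}\ge4.8z^{n-1}.
\]
Integrating from $r$ to $m$ gives $M_n(m)-M_n(r)\ge2.4\,r^{n-2}(m^2-r^2)$. By (\ref{need}) it is enough to prove
\[
2.4\,r^{n-2}(m^2-r^2)\ge2(0.22d)^n+6\sigma^{n-3}+2^n .
\]
When $n$ increases by one, the left side is multiplied by $r$ and the right side by at most $\sigma<r$. So only $n=5$ needs checking, and there it suffices that
\[
7.2\,d^3(m^2-r^2)\ge0.00104d^5+0.3d^2+56 .
\]
For $d\ge30$, the left side is at least $0.00129d^5$ by (\ref{gap1}), and $0.00025d^5\ge6.75d^2>0.3d^2+56$. For $3\le d<30$, it is at least $0.036d^5+2.37d^3$ by (\ref{gap2}), and $2.37d^3>0.3d^2+56$.
\end{proof}

\end{document}
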